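\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PSD}{\mathcal{PSD}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\DN}{\mathcal{DN}}
\newcommand{\SPN}{\mathcal{SPN}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On the Size of Semidefinite Relaxations of Standard Quadratic Programs with Few Zeros in an Optimal Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

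\begin{document}
\maketitle

\begin{abstract}
A standard quadratic program asks for the minimum of a quadratic form on the unit simplex in $\R^n$. G\"okmen and Y{\i}ld{\i}r{\i}m showed that its doubly nonnegative relaxation is exact whenever some optimal solution has at most one zero component. We determine how far this result extends to more zeros if any semidefinite relaxation is allowed. The feasible region of the relaxation may depend on the optimal solution $x$, but not otherwise on the objective function. We show that some relaxation is exact on all instances solved by $x$ if and only if $n\le5$ or $x$ has at most one zero. If $x$ has $k\ge2$ zeros, we give a relaxation of size at most $n^2(81/\eps)^{(k-1)/2}$ whose gap is at most $\eps\in(0,1]$ times the range of the objective function. Our main result is that this exponent is optimal. For fixed $k\ge2$ and $\delta>0$, all sufficiently small $\eps$, and all $n\ge\eps^{-\delta}$, every relaxation with this guarantee has size at least $\eps^{-(k-1)/2+\delta}$. The bound holds for every $x$ with $k$ zeros and requires no complexity-theoretic assumption.
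\end{abstract}

\section{Introduction}\label{intro}

Every matrix $Q$ in the space $\cS^n$ of real symmetric matrices of order $n$ defines a standard quadratic program
\[
\textrm{(StQP)}\quad \nu(Q)=\min\{x^TQx: x\in\Delta_n\},
\]
where $\Delta_n=\{x\in\R^n: e^Tx=1,\ x\ge0\}$ and $e=[1,\ldots,1]^T$. The problem is NP-hard by the theorem of Motzkin and Straus~\cite{MS}. Its objective function is linear in $xx^T$, so any convex set that contains these rank-one matrices yields a lower bound on $\nu(Q)$ (see~\cite{Bomze}). The usual choice leads to the \emph{doubly nonnegative relaxation}.

G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY} studied the exactness of this relaxation by grouping the instances according to an optimal solution. For $x\in\Delta_n$, they considered the convex cone
\[
\cS_x=\{Q\in\cS^n: x^TQx=\nu(Q)\}.
\]
They proved that the relaxation is exact on all of $\cS_x$ if $x$ has at most one zero component, whatever the dimension. It is natural to ask whether a stronger relaxation can handle two zeros, or any fixed number of zeros, and how large it has to be.

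We answer this question for arbitrary semidefinite relaxations. The feasible region may use auxiliary variables and may be tailored to $x$ and to the desired accuracy, but it must be the same for all $Q\in\cS_x$. Let $\sigma(x,\eps)$ be the least size of such a relaxation whose gap, for each $Q\in\cS_x$, is at most $\eps$ times the range of the objective function on $\Delta_n$. Precise definitions are in Section~\ref{relaxations}. With $k$ denoting the number of zeros of $x$, we obtain the following results.

\begin{enumerate}
\item An exact relaxation exists, i.e., $\sigma(x,0)<\infty$, if and only if $n\le5$ or $k\le1$. Hence, for $n\ge6$, no semidefinite relaxation is exact on $\cS_x$ for even one point $x$ beyond those found in~\cite{GY} (see Section~\ref{exact}).
\item For $k\ge2$ and $0<\eps\le1$, a combination of doubly nonnegative relaxations gives $\sigma(x,\eps)\le n^2(81/\eps)^{(k-1)/2}$ (see Section~\ref{upper}).
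\item Our main result is a lower bound with the same exponent. For fixed $k\ge2$ and $\delta>0$, we have $\sigma(x,\eps)\ge\eps^{-(k-1)/2+\delta}$ whenever $\eps>0$ is sufficiently small and $n\ge\eps^{-\delta}$ (see Section~\ref{lower}).
\end{enumerate}

Thus, among size bounds that are polynomial in $n$, each zero after the first raises the best exponent of $1/\eps$ by exactly $1/2$. Both negative results persist if we only consider instances for which $x$ is the unique optimal solution and is nondegenerate.

The rest of this section covers earlier work and notation. Section~\ref{prelim} defines the relaxations and shows how to build instances in $\cS_x$. Sections~\ref{exact}, \ref{upper}, and~\ref{lower} prove the three results, and Section~\ref{conc} lists some questions that we leave open.

\subsection{Literature Review}

In addition to the result above, G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY} established exactness on $\cS_x$ for the vertices of $\Delta_5$. They also constructed instances in $\cS_x$ with a positive gap whenever $x$ has at least five zeros. The copositive matrices of Hildebrand~\cite{H17} show that the doubly nonnegative relaxation can already fail with two zeros. Further sufficient conditions for exactness appear in~\cite{BDDK}, and random instances are treated in~\cite{Chen}. These results concern one particular relaxation.

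Bodirsky, Kummer, and Thom~\cite{BKT} proved that the copositive cone has no semidefinite representation for $n\ge5$. This rules out a relaxation that is exact on all of $\cS^n$. It does not by itself decide the question for $\cS_x$, and for $n=5$ the two answers differ. We derive the negative part of our first result from their theorem and from Hildebrand's classification of extreme rays~\cite{H12}.

Vavasis~\cite{Vav} approximated quadratic programs with few negative eigenvalues by using a grid of width about $\sqrt\eps$ in the nonconvex directions. Bomze and de Klerk~\cite{BdK} used grids on the simplex. Our upper bound adapts these ideas, and we measure the error in the same way. Exact solution is NP-hard with one negative eigenvalue, over polyhedra~\cite{PV} and, as Chen and Xia~\cite{CX} recently showed, over the simplex. Those papers do not bound the size of approximate relaxations.

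Lower bounds on size rest on the factorization method of Yannakakis~\cite{Yan} and its semidefinite version~\cite{FMPTW,GPT}. Lee, Raghavendra, and Steurer~\cite{LRS} converted sum-of-squares degree bounds into size bounds. Kothari and Lin~\cite{KL} and Pelleriti and Pokutta~\cite{PP} have since obtained nearly exponential and exponential bounds, respectively, for combinatorial problems. The rank bounds in these three papers lose a constant factor in the exponent, whereas we need the exponent itself. We therefore follow the proof in~\cite{LRS} and modify it to avoid this loss. To transfer the bound to (StQP), we repeatedly fold an interval, a device known from~\cite{BN,Yar,BHH}. We express the folding by a copositive form that is convex in all but $k$ variables.

\subsection{Notation}

We write $I$ for the identity matrix, $E=ee^T$, $\la U,V\ra=\tr(U^TV)$, and $\|U\|^2=\la U,U\ra$. The block diagonal matrix with blocks $U$ and $V$ is $U\oplus V$, and $Q_{AA}$ is the principal submatrix of $Q$ indexed by $A$. For $x\in\Delta_n$, let $A(x)=\{j:x_j>0\}$ and $Z(x)=\{j:x_j=0\}$. The range of the objective function is
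\[
\rho(Q)=\max\{x^TQx:x\in\Delta_n\}-\nu(Q).
\]
The distance from $s\in\R$ to the nearest integer multiple of $\omega$ is $\dist(s,\omega\Z)$. Finally, $\Ex$ denotes the average over a discrete cube $\{-1,1\}^U$.

\section{Preliminaries}\label{prelim}

This section collects the known results that we use, defines the class of relaxations, and gives a construction that underlies both negative results.

\subsection{Convex Cones}

Let $\PSD^n$ be the cone of positive semidefinite matrices and $\DN^n$ the cone of its entrywise nonnegative members. The dual cone $\SPN^n$ of $\DN^n$ consists of the sums of a positive semidefinite and a nonnegative matrix. It is contained in the cone $\COP^n$ of copositive matrices, whose quadratic forms are nonnegative on $\R^n_+$. By~\cite{Dia},
\begin{equation}\label{diananda}
\COP^n=\SPN^n\quad\textrm{for } n\le4 .
\end{equation}

A \emph{spectrahedral shadow} of size $r$ in $\cS^n$ is a set
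\begin{equation}\label{shadow}
\cR=\{\Pi(u): u\in\R^p,\ \Lambda(u)\in\PSD^r\},
\end{equation}
where $p$ is arbitrary and $\Pi:\R^p\to\cS^n$ and $\Lambda:\R^p\to\cS^r$ are affine. Linear equations do not count towards the size, a linear inequality counts as one, and the orders of several semidefinite constraints add up. Linear images and finite sums of spectrahedral shadows are again spectrahedral shadows.

\begin{theorem}[Bodirsky, Kummer, and Thom~\cite{BKT}]\label{bkt}
The cone $\COP^5$ is not a spectrahedral shadow.
\end{theorem}

We need only the following part of the description of the extreme rays of $\COP^5$. The Horn matrix corresponds to $\alpha=\beta=0$.

\begin{theorem}[Hildebrand~\cite{H12}]\label{hild}
Suppose that $M\notin\SPN^5$ generates an extreme ray of $\COP^5$. After a permutation and a positive scaling of the variables, the leading principal submatrix of $M$ of order three is
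\[
\begin{bmatrix}1&-\cos\alpha&\cos(\alpha+\beta)\\-\cos\alpha&1&-\cos\beta\\ \cos(\alpha+\beta)&-\cos\beta&1\end{bmatrix}
\]
for some $\alpha,\beta\in\R$.
\end{theorem}

This submatrix is positive semidefinite, since it is the Gram matrix of the unit vectors in the plane at the angles $0$, $\pi+\alpha$, and $\alpha+\beta$.

\subsection{Semidefinite Relaxations}\label{relaxations}

A \emph{semidefinite relaxation} of size $r$ is a set $\cR$ of the form~\eqref{shadow} that contains $yy^T$ for each $y\in\Delta_n$. It gives the lower bound
\[
\ell_\cR(Q)=\inf\{\la Q,X\ra:X\in\cR\}\le\nu(Q).
\]
The doubly nonnegative relaxation is $\{X\in\DN^n:\la E,X\ra=1\}$, which has size $n(n+1)/2$. For $\eps\ge0$, we call $\cR$ \emph{$\eps$-accurate at $x$} if
\begin{equation}\label{accurate}
\nu(Q)-\ell_\cR(Q)\le\eps\,\rho(Q)\quad\textrm{for all } Q\in\cS_x.
\end{equation}
We define $\sigma(x,\eps)$ as the least size of such a relaxation, and set $\sigma(x,\eps)=\infty$ if there is none.

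The next lemma is standard (cf.~\cite{FMPTW,GPT}). We include a proof because no constraint qualification has been assumed.

\begin{lemma}\label{factor}
Let $\cR$ be a semidefinite relaxation of size $r$.
\begin{enumerate}
\item[(i)] The convex cone $\cR^*=\{Q\in\cS^n:\ell_\cR(Q)\ge0\}$ is a spectrahedral shadow contained in $\COP^n$.
\item[(ii)] There are matrices $B_y\in\PSD^{r+1}$, $y\in\Delta_n$, with the following property. For each $Q\in\cS^n$ and each real $\lambda\le\ell_\cR(Q)$, some $Y\in\PSD^{r+1}$ satisfies $y^TQy-\lambda=\la Y,B_y\ra$ for all $y\in\Delta_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbf F=\{u:\Lambda(u)\in\PSD^r\}$, let $\mathbf H$ be its affine hull, and let $u^0$ lie in its relative interior. The kernel of $\Lambda(u^0)$ is contained in that of $\Lambda(u)$ for all $u\in\mathbf F$, and hence for all $u\in\mathbf H$. If we restrict $u$ to $\mathbf H$ and $\Lambda(u)$ to the range of $\Lambda(u^0)$, then $u^0$ is strictly feasible. By strong duality, an affine function is therefore nonnegative on $\mathbf F$ if and only if it agrees on $\mathbf H$ with $\la Y_0,\Lambda(u)\ra+\mu$ for some $Y_0\in\PSD^r$ and $\mu\ge0$.

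For the function $\la Q,\Pi(u)\ra$, this agreement is a finite system of linear equations in $(Q,Y_0,\mu)$. Together with $\ell_\cR\le\nu$, this proves (i). For (ii), choose $u^y\in\mathbf F$ with $\Pi(u^y)=yy^T$ and put $B_y=\Lambda(u^y)\oplus1$. Apply the criterion to $\la Q,\Pi(u)\ra-\lambda$ and take $Y=Y_0\oplus\mu$.
\end{proof}

\subsection{Instances with a Prescribed Optimal Solution}

Our starting point is the following result, which is contained in Lemmas 3.4 and 3.5 of the preprint version of~\cite{GY}.

\begin{theorem}[G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY}]\label{gy}
Let $x\in\Delta_n$, $Q\in\cS_x$, and $M=Q-\nu(Q)E$. Then $M\in\COP^n$ and $Mx\ge0$. If $|Z(x)|\le1$, then the doubly nonnegative relaxation is exact for $Q$.
\end{theorem}

To construct members of $\cS_x$, we call a quadratic form $f(y,z)$ on $\R^a\times\R^k$ \emph{admissible} if it is nonnegative on $\R^a_+\times\R^k_+$ and $f(y,0)\ge0$ for all $y\in\R^a$. The second condition means that $f(\cdot,z)$ is convex for each $z$. For a linear or quadratic form $f$, let
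\[
\|f\|_\infty=\max\{|f(y,z)|: y\in[-1,1]^a,\ z\ge0,\ e^Tz\le1\}.
\]
Adding variables on which $f$ does not depend changes neither admissibility nor $\|f\|_\infty$.

Given $x\in\Delta_n$ with $k\ge1$ zeros, we write the variables of (StQP) as
\begin{equation}\label{split}
(y,v,z)\in\R^{n-k-1}\times\R\times\R^k,
\end{equation}
where $z$ is indexed by $Z(x)$ and $v$ corresponds to a largest component of $x$.

\begin{lemma}\label{extend}
Let $x\in\Delta_n$ have $k\ge1$ zeros, and let $f$ be an admissible form on $\R^{n-k-1}\times\R^k$. Then there is a matrix $Q\in\cS_x$ with $\nu(Q)=0$ and $\rho(Q)\le2\|f\|_\infty$ whose quadratic form equals $f(y,z)$ on the subspace $v=0$.
\end{lemma}
\begin{proof}
The point $x$ is a positive multiple of $(u,1,0)$ for some $u\in[0,1]^{n-k-1}$. Let $Q$ be the matrix of
\[
\tilde f(y,v,z)=f(y-vu,z)+\|f\|_\infty\, v\,e^Tz.
\]
This form vanishes at $x$, equals $f$ if $v=0$, and is at most $2\|f\|_\infty$ on $\Delta_n$. It remains to show that it is nonnegative for $(y,v,z)\ge0$. If $z=0$, this follows from admissibility. Otherwise, we may assume by homogeneity that $z\in\Delta_k$. The convexity of $f(\cdot,z)$ then gives
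\[
0\le(1+v)\,f\Big(\frac{y}{1+v},z\Big)\le f(y-vu,z)+vf(u,z)\le\tilde f(y,v,z).\qedhere
\]
\end{proof}

These instances may be degenerate, but excluding degenerate instances from~\eqref{accurate} would not change $\sigma(x,\eps)$. To see this, let $s$ be the indicator vector of $Z(x)$ and put
\[
Q_0=(I-ex^T)(I-xe^T)+se^T+es^T .
\]
Then $Q_0x=s$, and $y^TQ_0y=\|y-x\|^2+2s^Ty$ for $y\in\Delta_n$. For any $Q\in\cS_x$ and $\theta>0$, the instance $Q+\theta Q_0$ therefore has $x$ as its unique optimal solution, and both strict complementarity and the second order sufficient condition hold at $x$. If the inequality in~\eqref{accurate} holds for all such instances, we can fix $X\in\cR$ and let $\theta\to0$ to obtain $\la Q,X\ra\ge\nu(Q)-\eps\rho(Q)$.

\section{Optimal Solutions with Exact Semidefinite Relaxations}\label{exact}

In this section, we find all points $x$ with $\sigma(x,0)<\infty$. We first show that, in dimension at most five, an exact relaxation can always be built from $x$.

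\begin{lemma}\label{five}
If $n\le5$, then $\sigma(x,0)<\infty$ for each $x\in\Delta_n$.
\end{lemma}
\begin{proof}
Let $\cR$ consist of all matrices $X=X_1+\cdots+X_n+xs^T+sx^T$ with $\la E,X\ra=1$, where $s\in\R^n_+$ and $X_i\in\DN^n$ has a zero $i$th row. This set is a spectrahedral shadow. For $y\in\Delta_n$, let $\tau=\min_{i\in A(x)}y_i/x_i$ and $w=y-\tau x$. Then $w$ is nonnegative and has a zero component. Since $yy^T=ww^T+xs^T+sx^T$ with $s=\tau w+\tau^2x/2$, the set $\cR$ is a relaxation.

Let $Q\in\cS_x$ and $M=Q-\nu(Q)E$. By Theorem~\ref{gy}, $s^TMx\ge0$. Applying~\eqref{diananda} to the principal submatrices of $M$ of order $n-1$, we also get $\la M,X_i\ra\ge0$. Hence $\la Q,X\ra\ge\nu(Q)$ for all $X\in\cR$.
\end{proof}

In higher dimensions, two zeros already rule out an exact relaxation.

\begin{theorem}\label{classification}
Let $x\in\Delta_n$. Some semidefinite relaxation is exact for all $Q\in\cS_x$ if and only if $n\le5$ or $|Z(x)|\le1$.
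\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{five} and Theorem~\ref{gy}. For necessity, suppose that $n\ge6$, that $|Z(x)|\ge2$, and that $\cR$ is exact on $\cS_x$. Choose an ordered set $V$ of five indices that omits the index of $v$ in~\eqref{split} and whose last two members lie in $Z(x)$. By Lemma~\ref{factor}~(i), the convex cone
\[
\cK=\{Q_{VV}:Q\in\cR^*\}\subseteq\COP^5
\]
is a spectrahedral shadow.

Let $M\in\COP^5$ have a positive semidefinite leading principal submatrix of order three. Its quadratic form in the variables indexed by $V$ is admissible. By Lemma~\ref{extend}, there is a matrix $Q\in\cS_x$ with $\nu(Q)=0$ and $Q_{VV}=M$. Exactness gives $Q\in\cR^*$, so $M\in\cK$. It follows from Theorem~\ref{hild} that the convex cone
\[
\SPN^5+\sum_J J^T\cK J\subseteq\COP^5,
\]
where $J$ runs over the permutation matrices, contains every extreme ray of $\COP^5$. Since $\COP^5$ is closed and pointed, the two cones coincide. Thus $\COP^5$ is a spectrahedral shadow, contrary to Theorem~\ref{bkt}.
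\end{proof}

\section{Approximate Relaxations from Doubly Nonnegative Blocks}\label{upper}

In view of Theorem~\ref{classification}, we turn to approximate relaxations. If the variables indexed by $Z(x)$ are confined to a ray, they act as a single variable and Theorem~\ref{gy} applies. We use one doubly nonnegative block for each ray in a grid.

\begin{proposition}\label{ub}
If $x\in\Delta_n$ has $k\ge2$ zeros and $0<\eps\le1$, then
\[
\sigma(x,\eps)\le n^2\,(81/\eps)^{(k-1)/2}.
\]
\end{proposition}
\begin{proof}
Assume that $Z(x)$ consists of the last $k$ indices, and let $A=A(x)$. Put $T=\lceil k/(2\sqrt\eps)\rceil$ and $\Gamma=\{g\in\Delta_k:Tg\in\Z^k\}$. For $g\in\Gamma$, define
\[
J_g=\begin{bmatrix}I&0\\0&g\end{bmatrix}\in\R^{n\times(n-k+1)}.
\]
Let $\cR$ be the set of all matrices $\sum_{g\in\Gamma}J_gX_gJ_g^T-(0\oplus C)$ such that
\[
X_g\in\DN^{n-k+1},\quad\sum_{g\in\Gamma}\la E,X_g\ra=1,\quad C\in\PSD^k,\quad Ce=0,\quad\tr C\le\frac{k}{4T^2}.
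\]

We first check that $\cR$ is a relaxation. Write $y\in\Delta_n$ as $(y_A,\tau z)$ with $z\in\Delta_k$ and $\tau\in[0,1]$. The vector of fractional parts of $Tz$ lies in $\{u\in[0,1]^k:e^Tu=j\}$ for some integer $j$, and this polytope has integral vertices. Hence there is a probability distribution $(\lambda_g)$ on $\Gamma$ with mean $z$ under which each component stays in an interval of length $1/T$. Its covariance matrix $C_0$ satisfies $C_0e=0$ and $\tr C_0\le k/(4T^2)$. With $w=(y_A,\tau)$, the choice $X_g=\lambda_gww^T$ and $C=\tau^2C_0$ shows that $yy^T\in\cR$.

Next, let $Q\in\cS_x$. The matrix $J_g$ maps $\Delta_{n-k+1}$ into $\Delta_n$ and $(x_A,0)$ to $x$. Thus $J_g^TQJ_g$ has optimal value $\nu(Q)$ and an optimal solution with one zero. By Theorem~\ref{gy},
\[
\sum_{g\in\Gamma}\la Q,J_gX_gJ_g^T\ra\ge\nu(Q).
\]
Any vector $d$ with $e^Td=0$ equals $\frac12\|d\|_1(a-b)$ for some $a,b\in\Delta_n$. With $c=(a+b)/2$, we have
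\[
(a-b)^TQ(a-b)=2a^TQa+2b^TQb-4c^TQc\le4\rho(Q).
\]
If $d$ is supported on $Z(x)$, it follows that $d^TQd\le\rho(Q)\|d\|_1^2\le k\rho(Q)\|d\|^2$. The spectral decomposition of $C$ now gives $\la Q,0\oplus C\ra\le k\rho(Q)\tr C\le\eps\rho(Q)$. Hence $\cR$ is $\eps$-accurate at $x$.

Finally, $T+k-1\le3(k-1)/\sqrt\eps$, so $|\Gamma|=\binom{T+k-1}{k-1}\le(9/\sqrt\eps)^{k-1}$. The size of $\cR$ is at most $|\Gamma|\,n(n-1)/2+k+1\le n^2|\Gamma|$.
\end{proof}

This relaxation depends on $x$ only through $Z(x)$. By intersecting over the $\binom nk$ choices of $Z(x)$, we obtain one relaxation of size at most $n^{k+2}(81/\eps)^{(k-1)/2}$ that is $\eps$-accurate at every point with $k$ zeros.

\section{A Lower Bound with the Same Exponent}\label{lower}

In this section, we prove that the exponent in Proposition~\ref{ub} cannot be lowered. We first describe matrices whose positive semidefinite factorizations must have order nearly equal to the number of columns. We then realize such a matrix as a table of objective values. Its rows correspond to instances in $\cS_x$ and its columns to $T^{k-1}$ points above a grid in $\Delta_k$. The range of each instance is only slightly larger than $T^2$, which accounts for the exponent $(k-1)/2$.

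\subsection{A Bound on Positive Semidefinite Factorizations}

Fix an integer $d\ge2$ and let $m=2d-1$. Since $m$ is odd, $(e^T\zeta)^2-1$ is nonnegative for $\zeta\in\{-1,1\}^m$. We use the following degree bound, which is also stated in \cite[Theorem 1.12]{LRS}.

\begin{theorem}[Grigoriev~\cite{Gri}]\label{grig}
On $\{-1,1\}^m$, the function $(e^T\zeta)^2-1$ is not a sum of squares of polynomials of degree at most $d-1$.
\end{theorem}

These sums of squares form a closed convex cone. By separation, there are a function $D:\{-1,1\}^m\to[-1,1]$ and a constant $\gamma\in(0,1]$, both depending only on $d$, such that
\begin{equation}\label{pseudo}
\Ex[Dg^2]\ge0\ \textrm{ whenever }\deg g\le d-1,\qquad
\Ex\big[D(\zeta)\big((e^T\zeta)^2-1+\gamma\big)\big]\le-\gamma.
\end{equation}

The next proof follows Lee, Raghavendra, and Steurer~\cite{LRS}. One factor is replaced by the square of a matrix polynomial of low degree, which is then tested against $D$. In our notation, their Theorem 1.8 gives a bound of order $(|U|/\log|U|)^{(d-1)/2}$ for the family of all $m$-subsets of a set $U$. We obtain the exponent $d$ by discarding the factors of large trace, and we need only a family with small intersections.

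\begin{lemma}\label{rank}
There is a constant $c_d>0$ with the following property. Let $S_1,\ldots,S_N$ be $m$-subsets of a finite set $U$, any two of which share at most $d-1$ elements. Suppose that $Y_\xi,B_t\in\PSD^r$ satisfy
\begin{equation}\label{table}
\la Y_\xi,B_t\ra=\Big(\sum_{a\in S_t}\xi_a\Big)^2-1+\gamma,\qquad\xi\in\{-1,1\}^U,\quad t=1,\ldots,N.
\end{equation}
Then $r(\log 2r)^d\ge c_dN$.
\end{lemma}
\begin{proof}
We begin with a normalization. The range of each $B_t$ lies in that of $\bar B=\frac1N\sum_tB_t\ne0$. Restricting all factors to this range does not increase $r$. After replacing $B_t$ by $\bar B^{-1/2}B_t\bar B^{-1/2}$ and $Y_\xi$ by $\bar B^{1/2}Y_\xi\bar B^{1/2}$, we may assume that $\bar B=I$. Then $\tr Y_\xi\le m^2$ by~\eqref{table}, and the set $V=\{t:\tr B_t\le2r\}$ has at least $N/2$ elements.

Fix an ordering of $U$ and define
\[
F(\xi)=-\frac1N\sum_{t\in V}D(\xi_{S_t})B_t .
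\]
The entries of $F$ have degree at most $m$ in $\xi$, and its eigenvalues lie in $[-1,1]$. By~\eqref{pseudo}, $\Ex\la F(\xi),Y_\xi\ra\ge\gamma/2$. Therefore $\lambda(\xi)=\max\{0,\lambda_{\max}(F(\xi))\}$ satisfies $\Ex\lambda\ge\theta$, where $\theta=\gamma/(2m^2)$.

Next, we construct a substitute of low degree for $Y_\xi$. Let $p$ be the least positive integer such that
\[
(1+\theta)^{2p}\ge\frac{9r}{\theta}\,(1+\theta/2)^{2p}.
\]
Then $p\le C_d\log2r$ for a constant $C_d$. Put $\kappa=\Ex\tr\big((I+F)^{2p}\big)$. By Jensen's inequality,
\[
\kappa\ge\Ex(1+\lambda)^{2p}-1\ge(1+\theta)^{2p}-1\ge\frac{8r}{\theta}\,(1+\theta/2)^{2p}.
\]
Considering $s\ge\theta/2$ and $s<\theta/2$ separately, we see that
\[
s(1+s)^{2p}\ge\frac\theta2(1+s)^{2p}-2(1+\theta/2)^{2p},\qquad s\in[-1,1].
\]
Summing over the eigenvalues of $F$ and averaging over $\xi$, we obtain
\[
\Ex\tr\big(F(I+F)^{2p}\big)\ge\frac{\theta\kappa}2-2r(1+\theta/2)^{2p}\ge\frac{\theta\kappa}4.
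\]
Thus the symmetric matrix polynomial $\Phi=\kappa^{-1/2}(I+F)^p$ has degree at most $mp$ and satisfies $\Ex\|\Phi\|^2=1$ and
\begin{equation}\label{test}
\frac\theta4\le\Ex\la F,\Phi^2\ra=-\frac1N\sum_{t\in V}\Ex\big[D(\xi_{S_t})\,\|B_t^{1/2}\Phi\|^2\big].
\end{equation}

It remains to bound the right-hand side. Expand $\Phi=\sum_J\Phi_J\prod_{a\in J}\xi_a$ over the sets $J\subseteq U$ with $|J|\le mp$, so that $\sum_J\|\Phi_J\|^2=1$. Let $\Phi^t$ be the sum of the terms with $|J\cap S_t|\ge d$, and define $\alpha_t,\beta_t\ge0$ by
\[
\alpha_t^2=\Ex\|B_t^{1/2}\Phi\|^2,\qquad\beta_t^2=\Ex\|B_t^{1/2}\Phi^t\|^2 .
\]
Since $\bar B=I$, we have $\sum_t\alpha_t^2=N$. By orthogonality of the monomials, $\Ex\|B_t^{1/2}(\Phi-\Phi^t)\|^2=\alpha_t^2-\beta_t^2$. If the variables outside $S_t$ are fixed, the entries of $B_t^{1/2}(\Phi-\Phi^t)$ have degree at most $d-1$. Hence~\eqref{pseudo} gives $\Ex\big[D(\xi_{S_t})\|B_t^{1/2}(\Phi-\Phi^t)\|^2\big]\ge0$. Expanding the square and using $|D|\le1$, we find
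\[
-\Ex\big[D(\xi_{S_t})\,\|B_t^{1/2}\Phi\|^2\big]\le2\alpha_t\beta_t+\beta_t^2\le3\alpha_t\beta_t .
\]
Together with~\eqref{test} and the Cauchy--Schwarz inequality, this yields $\sum_{t\in V}\beta_t^2\ge\theta^2N/144$.

On the other hand, each $d$-subset of $U$ lies in at most one $S_t$. Each $J$ therefore satisfies $|J\cap S_t|\ge d$ for at most $(mp)^d$ values of $t$. For $t\in V$, the eigenvalues of $B_t$ are at most $2r$, so
\[
\sum_{t\in V}\beta_t^2\le2r\sum_{t\in V}\ \sum_{J:\,|J\cap S_t|\ge d}\|\Phi_J\|^2\le2r(mp)^d .
\]
We conclude that $r(mC_d\log2r)^d\ge\theta^2N/288$.
\end{proof}

\subsection{Admissible Forms for Periodic Functions}

We will compute the residues of a grid point by means of the functions $\dist(\cdot,\omega\Z)$. The next lemma represents such a function by an admissible form. The number of variables is logarithmic in the number of periods. The coefficients grow only polynomially with this logarithm, which is essential for the exponent.

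\begin{lemma}\label{fold}
Let $L\ge2$ be an integer, $\omega>0$, and $c=2^{L-2}\omega$. Let $\phi$ be a linear form on $\R^k$ with $|\phi|\le c$ on $\Delta_k$. Then there are an admissible form $G$ and a linear form $H$ on $\R^{2L}\times\R^k$ such that
\begin{enumerate}
\item[(i)] $\big(H(y,z)-\dist(\phi(z),\omega\Z)\big)^2\le2L\,G(y,z)$ for all $y\ge0$ and $z\in\Delta_k$;
\item[(ii)] for each $z\in\Delta_k$, some $y\ge0$ satisfies $G(y,z)=0$ and $e^Ty\le2c$;
\item[(iii)] $\|G\|_\infty\le2L^3(c+4)^2$ and $\|H\|_\infty\le c+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=(\alpha_1,\beta_1,\ldots,\alpha_L,\beta_L)$. Define the linear forms $\phi_0=\phi(z)$ and
\[
\phi_j=\alpha_j+\beta_j-2^{-j}c\,e^Tz,\qquad\eta_j=\alpha_j-\beta_j-\phi_{j-1},\qquad j=1,\ldots,L.
\]
Let
\[
G=\sum_{j=1}^L(L+1-j)\Big(4\alpha_j\beta_j+(L+2-j)\,\eta_j^2\Big),\qquad H=\frac\omega4\,e^Tz-\phi_L .
\]
Clearly, $G\ge0$ if $y\ge0$. If $z=0$ and $y$ is arbitrary, then $\phi_0=0$ and $4\alpha_j\beta_j=\phi_j^2-(\phi_{j-1}+\eta_j)^2$. With $i=L+1-j$, the $j$th summand of $G$ then equals
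\[
i\phi_j^2-(i+1)\phi_{j-1}^2+(\phi_{j-1}-i\eta_j)^2 .
\]
The first two terms telescope, so $G(y,0)\ge\phi_L^2\ge0$. Thus $G$ is admissible.

Fix $z\in\Delta_k$, and put $\bar\phi_0=\phi(z)$ and $\bar\phi_j=|\bar\phi_{j-1}|-2^{-j}c$. By induction, $|\bar\phi_j|\le2^{-j}c$. Since $2^{-j}c\in\omega\Z$ for $j\le L-2$, the number $\bar\phi_{L-2}\in[-\omega,\omega]$ is congruent to $\pm\phi(z)$ modulo $\omega$. Therefore
\begin{equation}\label{folded}
\dist(\phi(z),\omega\Z)=\frac\omega2-\Big||\bar\phi_{L-2}|-\frac\omega2\Big|=\frac\omega2-|\bar\phi_{L-1}|=\frac\omega4-\bar\phi_L .
\end{equation}
For $y\ge0$, the identity $\alpha_j+\beta_j=2\min\{\alpha_j,\beta_j\}+|\phi_{j-1}+\eta_j|$ gives
\[
|\phi_j-\bar\phi_j|\le2\sqrt{\alpha_j\beta_j}+|\eta_j|+|\phi_{j-1}-\bar\phi_{j-1}| .
\]
Summing over $j$ and applying the Cauchy--Schwarz inequality, we get $(\phi_L-\bar\phi_L)^2\le2LG$. By~\eqref{folded}, this is (i).

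For (ii), let $\alpha_j$ and $\beta_j$ be the positive and negative parts of $\bar\phi_{j-1}$. Then $\phi_j=\bar\phi_j$ and $\eta_j=\alpha_j\beta_j=0$ for all $j$, and $e^Ty=\sum_j|\bar\phi_{j-1}|\le2c$.

For (iii), note that $|\alpha_j\beta_j|\le1$ and $|\eta_j|\le c+4$ on the set that defines $\|\cdot\|_\infty$, and that $H=\frac\omega2e^Tz-\alpha_L-\beta_L$.
\end{proof}

\subsection{Generating Instances That Require Large Relaxations}

We now combine Lemmas~\ref{rank} and~\ref{fold}. The sets $S_t$ come from the usual Chinese remainder code.

\begin{proposition}\label{construction}
Fix integers $k\ge2$ and $b\ge2$, and let $q$ be an integer that is sufficiently large in terms of $k$ and $b$. If $n\ge q^2$, $x\in\Delta_n$ has $k$ zeros, and $0\le\eps\le q^{-2b-13}$, then
\[
\sigma(x,\eps)\ge q^{(k-1)b-1}.
\]
\end{proposition}
\begin{proof}
Put $h=k-1$, $d=hb$, $m=2d-1$, and $T=q^b$, and let $\gamma$ be as in~\eqref{pseudo}. The constants in $O(\cdot)$ depend only on $k$ and $b$.

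\medskip\noindent\emph{Step 1: The sets.} For large $q$, there are distinct odd primes $q_1,\ldots,q_m$ in $[q,2q]$. Let
\[
U=\{(i,a):1\le i\le m,\ a\in\{0,\ldots,q_i-1\}\},
\]
so that $|U|\le2mq$. Let $g_{ij}\in\{0,\ldots,q_i-1\}$ be the residue of $T^{j-1}$ modulo $q_i$, and put $\lambda_i(t)=\sum_{j=1}^hg_{ij}t_j$ for $t\in\R^h$. For $t\in\Z^h$, define
\[
S_t=\{(i,\ \lambda_i(t)\bmod q_i):i=1,\ldots,m\}.
\]
The grid $\Gamma=\{0,\ldots,T-1\}^h$ has $q^d$ points. A point $t\in\Gamma$ is determined by the integer $\sum_jt_jT^{j-1}\in[0,q^d)$, which is congruent to $\lambda_i(t)$ modulo $q_i$. By the Chinese remainder theorem, any $d$ of these residues determine this integer. Hence $|S_t\cap S_{t'}|\le d-1$ for distinct $t,t'\in\Gamma$.

\medskip\noindent\emph{Step 2: A piecewise linear inequality.} Define
\[
\theta_i(s)=\dist\big(s+\tfrac12,q_i\Z\big)+\dist\big(s-\tfrac12,q_i\Z\big)-2\dist(s,q_i\Z).
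\]
Let $s$ be an integer. If $q_i$ divides $s$, then $\theta_i(s)=1$. Otherwise, since $q_i$ is odd, $\dist(\cdot,q_i\Z)$ is affine on $[s-\frac12,s+\frac12]$ and $\theta_i(s)=0$. For $\xi\in\{-1,1\}^U$ and $t\in\R^h$, let
\[
\psi_\xi(t)=\sum_{(i,a)\in U}\xi_{(i,a)}\,\theta_i(\lambda_i(t)-a),\qquad\chi(t)=\sum_{j=1}^h\dist(t_j,\Z).
\]
For every $t\in\Z^h$, the value $\psi_\xi(t)=e^T\xi_{S_t}$ is an odd integer. Moreover, $\psi_\xi$ is Lipschitz in the $\ell_1$-norm with constant $\mu=16mq^2$. Comparing $t$ with a nearest integer point, we obtain
\begin{equation}\label{pl}
|\psi_\xi(t)|+\mu\chi(t)\ge1\quad\textrm{for all } t\in\R^h .
\end{equation}

\medskip\noindent\emph{Step 3: The instances.} All of the functions $\psi_\xi$ and $\chi$ are linear combinations of the same $3|U|+h$ terms. Each term has the form $\dist(\tau(t),P\Z)$, where $\tau$ is affine and $P\in\{1,q_1,\ldots,q_m\}$. For $z\in\Delta_k$, we substitute
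\[
t(z)=hT\,(z_1,\ldots,z_h),
\]
which gives $|\tau(t(z))|\le P(hT+1)\le kPT$. Let $L$ be the least integer with $2^{L-2}\ge kT$, so that $L=O(\log q)$.

For each term, let $\phi$ be the linear form that equals $\tau(t(z))/T$ on $\Delta_k$, and let $\omega=P/T$. The term equals $T\dist(\phi(z),\omega\Z)$, and $c=2^{L-2}\omega$ satisfies $kP\le c\le4kq$. We may therefore apply Lemma~\ref{fold} to each term, using a separate group of $2L$ components of $y$ in~\eqref{split}. This requires $O(q\log q)\le n-k-1$ components in total. The remaining components are not used.

Let $\Psi_\xi$ and $\Xi$ be the linear forms obtained from $\psi_\xi$ and $\chi$, respectively, by replacing each term with $T$ times its form $H$. Let $\widehat G$ be $2LT^2$ times the sum of all the forms $G$. Then $\widehat G$ is admissible. For $y\ge0$ and $z\in\Delta_k$, each replacement differs from its term by at most $\widehat G^{1/2}$, by Lemma~\ref{fold}~(i). With $\mu'=8mq+h\mu$, it follows from~\eqref{pl} that
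\[
|\Psi_\xi|+\mu|\Xi|+\mu'\widehat G^{1/2}\ge1 .
\]
The Cauchy--Schwarz inequality with the weights $1-\gamma/2$, $\gamma/4$, and $\gamma/4$ then gives
\[
\frac{\Psi_\xi^2}{1-\gamma/2}+\frac4\gamma\big(\mu^2\Xi^2+\mu'^2\widehat G\big)\ge1 .
\]
Consequently, the quadratic form
\[
f_\xi=\Psi_\xi^2+\frac4\gamma\big(\mu^2\Xi^2+\mu'^2\widehat G\big)-\Big(1-\frac\gamma2\Big)(e^Tz)^2
\]
is nonnegative for $y\ge0$ and $z\in\Delta_k$. It is also nonnegative for $z=0$ and arbitrary $y$. By homogeneity, $f_\xi$ is admissible.

By Lemma~\ref{fold}~(iii),
\[
\|\Psi_\xi\|_\infty=O(Tq^2),\qquad\|\Xi\|_\infty=O(Tq),\qquad\|\widehat G\|_\infty=O(T^2q^3L^4).
\]
Since $\mu$ and $\mu'$ are $O(q^2)$, we have $\|f_\xi\|_\infty=O(T^2q^7L^4)$, which is at most $q^{2b+8}$ for large $q$. Lemma~\ref{extend} turns $f_\xi$ into an instance $Q_\xi$ with
\begin{equation}\label{instances}
Q_\xi\in\cS_x,\qquad\nu(Q_\xi)=0,\qquad\rho(Q_\xi)\le2q^{2b+8}.
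\end{equation}

\medskip\noindent\emph{Step 4: The factorization.} For each $t\in\Gamma$, there is a point $z^t\in\Delta_k$ with $t(z^t)=t$, because $e^Tt\le hT$. Choose $y^t\ge0$ by applying Lemma~\ref{fold}~(ii) to each group and setting the unused components to zero. The point $(y^t,z^t)$ does not depend on $\xi$, and $s_t=1+e^Ty^t$ is $O(q^2)$. At this point $\widehat G=0$, so each replacement in Step 3 is exact. Hence $\Xi=0$ and
\[
f_\xi(y^t,z^t)=(e^T\xi_{S_t})^2-1+\frac\gamma2 .
\]

Let $\cR$ be a relaxation of size $r$ that is $\eps$-accurate at $x$. By~\eqref{instances}, $\ell_\cR(Q_\xi)\ge-2q^{-5}$ for all $\xi$. We apply Lemma~\ref{factor}~(ii) with $\lambda=-2q^{-5}$ at the points $(y^t,0,z^t)/s_t\in\Delta_n$ and multiply by $s_t^2$. This yields $Y_\xi,B_t\in\PSD^{r+1}$ such that
\[
\la Y_\xi,B_t\ra=(e^T\xi_{S_t})^2-1+\frac\gamma2+2q^{-5}s_t^2 .
\]
For large $q$, we have $2q^{-5}s_t^2\le\gamma/2$. The matrices $Y_\xi\oplus1$ and $B_t\oplus(\gamma/2-2q^{-5}s_t^2)$ are then positive semidefinite and satisfy~\eqref{table} with $N=|\Gamma|=q^d$. By Step 1 and Lemma~\ref{rank},
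\[
(r+2)\big(\log(2r+4)\big)^d\ge c_d\,q^d .
\]
For large $q$, this implies $r\ge q^{d-1}$.
\end{proof}

Our main result follows by letting $b$ grow.

\begin{theorem}\label{main}
For each integer $k\ge2$ and each $\delta>0$, there is an $\eps_0>0$ with the following property. If $0<\eps\le\eps_0$, $n\ge\eps^{-\delta}$, and $x\in\Delta_n$ has $k$ zeros, then
\[
\eps^{-(k-1)/2+\delta}\ \le\ \sigma(x,\eps)\ \le\ n^2\,(81/\eps)^{(k-1)/2}.
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{ub}. For the lower bound, choose $b\ge2$ such that
\[
\frac{2}{2b+13}\le\delta\qquad\textrm{and}\qquad\frac{(k-1)b-1}{2b+13}>\frac{k-1}2-\delta .
\]
For $\eps\le1$, let $q=\lfloor\eps^{-1/(2b+13)}\rfloor$. Then $\eps\le q^{-2b-13}$ and $n\ge q^2$. If $\eps$ is sufficiently small, Proposition~\ref{construction} applies and gives $\sigma(x,\eps)\ge q^{(k-1)b-1}\ge\eps^{-(k-1)/2+\delta}$.
\end{proof}

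\begin{corollary}\label{exponent}
Fix $k\ge2$ and $\alpha\ge0$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] There is a constant $C>0$ such that $\sigma(x,\eps)\le Cn^C\eps^{-\alpha}$ for all $n>k$, all $x\in\Delta_n$ with $k$ zeros, and all $\eps\in(0,1]$.
\item[(ii)] $\alpha\ge(k-1)/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{ub}, (ii) implies (i). Suppose that (i) holds with $\alpha<(k-1)/2$. Choose $\delta>0$ with $(C+1)\delta<(k-1)/2-\alpha$ and put $n=\lceil\eps^{-\delta}\rceil$. Letting $\eps\to0$ contradicts Theorem~\ref{main}.
\end{proof}

\section{Concluding Remarks}\label{conc}

We have determined how far the exactness result of~\cite{GY} for optimal solutions with at most one zero can be extended. For $n\ge6$, no semidefinite relaxation is exact on $\cS_x$ once $x$ has a second zero. For a fixed number $k\ge2$ of zeros, and among size bounds that are polynomial in $n$, the best dependence on the accuracy is $\eps^{-(k-1)/2}$. It is attained by applying the result for one zero along a grid of rays.

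Three questions are not settled here. First, Theorem~\ref{main} requires $n$ to be at least a small power of $1/\eps$, so it gives no rate when $n$ is fixed or grows more slowly. Second, we have not determined the best power of $n$ in Proposition~\ref{ub}. Third, our lower bounds concern a single feasible region for all of $\cS_x$. They do not apply to cutting plane or branching methods that adapt the feasible region to $Q$.

\end{document}
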